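# The Casewise Breakdown of Filtered Generalized S-estimators in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much casewise contamination a generalized S-estimator can tolerate once a cellwise filter is placed in front of it. Agostinelli et al. (2015) and Leung et al. (2017) build such two-step procedures from the median, the MAD and an S-estimator, each of which has breakdown point 1/2. We study these procedures at a normal model with $p$ independent variables, as $p\to\infty$, and obtain three results. First, with the univariate filter and the bisquare loss, the casewise breakdown point is asymptotic to $0.624\,p^{-1/2}$. Second, with the Rocke loss, the scatter matrix collapses at a sharp threshold asymptotic to $0.473\,p^{-1/4}$. Third, adding the bivariate filter removes this gain, and a fraction $p^{-1/2}\log p$ of outliers then causes collapse. For the univariate filter we also find the exact trade-off between casewise and gross cellwise contamination. In each case the outliers pass the filter untouched and make it delete clean cells from almost every other row.

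## 1 Introduction

This paper concerns the casewise robustness of two-step estimators of multivariate location and scatter.

A few contaminated cells in each column can spoil most rows of a data table (Alqallaf et al., 2009). Agostinelli et al. (2015) therefore remove suspicious cells with the univariate filter (UF) of Gervini and Yohai (2002), and pass the incomplete table to the generalized S-estimator (GSE) of Danilov et al. (2012). Leung et al. (2017) add a bivariate filter, giving UBF, and intersect it with the DDC filter of Rousseeuw and Van den Bossche (2018). They also replace the bisquare loss by a loss of Rocke (1996), giving GRE, to resist casewise outliers better in high dimension.

The second step is meant to supply the casewise protection, since on complete data it has breakdown point 1/2 (Davies, 1987; Lopuhaä and Rousseeuw, 1991). The simulations in both papers show that filtering costs some casewise robustness, but their theory concerns consistency on clean data. We know of no breakdown result for the two-step estimators; see Hubert et al. (2026) for a recent survey.

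We show that the value 1/2 is not inherited:

- UF-GSE has casewise breakdown point asymptotic to $0.624\,p^{-1/2}$.
- UF-GRE becomes exponentially close to singular beyond $0.473\,p^{-1/4}$, and not before.
- UBF-GRE already collapses at $p^{-1/2}\log p$.

The closest earlier argument is due to Raymaekers and Rousseeuw (2024a,b). They move every row onto a hyperplane by changing one of its cells, and deduce that affine equivariant scatter estimators have *cellwise* implosion breakdown value at most about $1/p$. We also use a hyperplane. However, our contamination is casewise, only a vanishing fraction of the rows lies on the hyperplane, and the estimators are ones designed for cellwise outliers. It is the filter that alters the other rows.

Section 2 defines the procedures as functionals. Section 3 gives the sharp threshold for the univariate filter, and Section 4 treats the bivariate filter. Section 5 discusses the scope of the results. All proofs are in the Appendix.

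## 2 Filters and Generalized S-estimators

### 2.1 The Contamination Model

The central distribution is normal with independent variables. By location and scale equivariance we take it to be $N_p(0,I)$. A *regular row* is a draw from it in which each cell, independently with probability $\delta$, is replaced by a gross error. The gross error is $+\infty$ or $-\infty$ with equal probability. If $F_\delta$ is the law of a regular row, the data follow
$$H=(1-\varepsilon)F_\delta+\varepsilon G,$$
where $G$ is any distribution on $\mathbb R^p$. We call draws $Y\sim G$ *outliers*. The case $\delta=0$ is the usual casewise model.

### 2.2 Univariate and Bivariate Filters

Write $\bar\Phi=1-\Phi$, $\varphi=\Phi'$, $q=\Phi^{-1}(0.75)$ and $\eta=\Phi^{-1}(0.975)$. All MADs are divided by $q$. Let $T_j$ and $S_j$ be the median and MAD of $X_j$ under $H$, and let $Z_j=(X_j-T_j)/S_j$. In column $j$, UF flags the fraction
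$$d_j=\sup_{t\ge\eta}\{H(|Z_j|>t)-2\bar\Phi(t)\}^+$$
of cells with the largest $|Z_j|$. Ties may be broken in any way.

For a pair of columns, let $D^{(jl)}$ be the squared Mahalanobis distance of $(X_j,X_l)$ from $(T_j,T_l)$. It uses the Gnanadesikan–Kettenring matrix under $H$, which has diagonal $S_j^2,S_l^2$ and off-diagonal entry
$$\tfrac14\{\mathrm{MAD}(X_j+X_l)^2-\mathrm{MAD}(X_j-X_l)^2\}.$$
Let $H_{jl}$ be the law of the pair given that UF flags neither cell. Under this law, the fraction
$$d_{jl}=\sup_{t\ge\chi^2_2(0.85)}\{H_{jl}(D^{(jl)}>t)-e^{-t/2}\}^+$$
of pairs with the largest distances is flagged.

Let $c^*(n)$ be the 0.99-quantile of $\mathrm{Bin}(n,0.1)$. A cell is *voted out* if it belongs to more than $c^*(n)$ flagged pairs, where $n$ counts the other cells of its row that survive UF. UBF flags the cells that are flagged by UF or voted out.

**Remark 1.** We say that a filter is *of UBF type* if it flags only cells flagged by UBF, and flags all of those with $|Z_j|>c_0$, for a fixed constant $c_0$. This includes UBF itself and is our model for UBF-DDC. DDC screens each column at a fixed cutoff, and otherwise uses only pairs with robust correlation at least 0.5 in absolute value. In our constructions all pairs are nearly independent. We do not analyze other details of DDC.

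### 2.3 GSE and GRE

For a given row, let $u$ be the set of unflagged cells (its *pattern*), let $M$ be the complement of $u$, and let $k=|u|$. Subscripts $u$ and $M$ denote subvectors and principal submatrices. Put
$$D_u=(x_u-\mu_u)^t\Sigma_u^{-1}(x_u-\mu_u),\qquad D_u^*=|\Sigma_u|^{1/k}D_u,\qquad \omega_u=|\Omega_u|^{1/k},$$
where $\Omega$ is the initial scatter matrix. We omit the subscript for complete rows. **Throughout, $\Omega$ may depend on $H$ in any way, provided its condition number is bounded by a fixed constant.** The true matrix $\Omega=I$ is one such choice.

GSE uses $\rho(t)=\min\{1,1-(1-t)^3\}$. GRE uses
$$\rho(t)=\tfrac12+\tfrac14y(3-y^2),$$
where $y$ is $(t-1)/\gamma$ clipped to $[-1,1]$ and $\gamma=\min\{\chi_p^2(0.95)/p-1,\,1\}$. Define $c_k$ by $E\rho(\chi_k^2/c_k)=1/2$, and set
$$Q(\mu,\Sigma,s)=E_H\left[\frac{c_k}{c_p}\left\{\rho\left(\frac{D_u^*}{s\,c_k\,\omega_u}\right)-\frac12\right\}\right].\tag{1}$$
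Empty rows contribute zero. We call the value of $\rho$ in (1) the *loss* of the row.

The generalized M-scale is $s(\mu,\Sigma)=\inf\{s>0:Q(\mu,\Sigma,s)\le0\}$. A *solution* is a global minimizer of this scale over vectors $\mu$ and positive definite matrices $\Sigma$. The scale depends only on the shape of $\Sigma$. The size is then fixed by requiring the scale to equal one when $\Omega$ is replaced by $\Sigma$.

The *casewise breakdown point* is the supremum of those $\varepsilon$ for which, with $\delta=0$, solutions exist and stay in a compact subset of the parameter space as $G$ varies. We measure the approach to singularity by the *flatness*
$$\mathrm{fl}(\Sigma)=\lambda_{\min}(\Sigma)/\lambda_{\rm med}(\Sigma),$$
where $\lambda_{\rm med}$ is the $\lceil p/2\rceil$-th smallest eigenvalue.

**Remark 2.** Without a filter, and with $\delta=0$, both estimators satisfy $\mathrm{fl}(\Sigma)\ge cp^{-2}$ for each fixed $\varepsilon<1/2$, where $c>0$ depends on $\varepsilon$. To see this, consider the ellipsoid on which the loss is below one. It has normal mass at least $1/2-\varepsilon$, so its squared semi-axes are bounded below. Comparison with $(0,I)$ bounds their product by $(Cp)^p$. Hence their median is $O(p^2)$.

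## 3 A Sharp Threshold for the Univariate Filter

The threshold depends on the loss through
$$\kappa_p=E\{\rho'(\chi_p^2/c_p)\}/c_p .$$
This is the rate at which the expected loss grows when a constant is added to all squared distances. Let $N\sim N(0,1)$ and $z=\Phi^{-1}(0.95)$. The law of large numbers and the central limit theorem give
$$\kappa_p\sim\frac{3(2^{-2/3}-2^{-1})}{p}\approx\frac{0.390}{p}\quad\text{(GSE)},\qquad 
\kappa_p\sim\frac{3E(1-N^2/z^2)^+}{4z\sqrt{2p}}\approx\frac{0.223}{\sqrt p}\quad\text{(GRE)}.\tag{2}$$

**Proposition 1.** *Let the filter be UF. Suppose that, as $p\to\infty$,*
$$\delta\log p\to0\qquad\text{and}\qquad\frac{\varepsilon(\varepsilon+\delta)}{\kappa_p}\to r\in(0,\infty).$$
*The following hold for all large $p$.*

*(i) If $r<1$, a solution exists for every $G$. All solutions lie in a compact set that does not depend on $G$, and they satisfy $\mathrm{fl}(\Sigma)\ge(\varepsilon+\delta)^2/2$.*

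*(ii) If $r>1$, there is a $G$ with bounded support, none of whose cells is flagged, with the following effect. For GRE, every solution has $\mathrm{fl}(\Sigma)\le e^{-p}$. For GSE, no solution exists, and every minimizing sequence leaves every compact set.*

The contamination neighborhoods increase with $\varepsilon$. Taking $\delta=0$ therefore gives the following.

**Corollary 1.** *The casewise breakdown point of UF-GSE is asymptotic to $\sqrt{\kappa_p}\approx0.624\,p^{-1/2}$. For UF-GRE, the worst-case flatness falls from order at least $p^{-1/2}$ to at most $e^{-p}$ at a threshold asymptotic to $\sqrt{\kappa_p}\approx0.473\,p^{-1/4}$. Nonexistence of a solution counts here as flatness zero.*

Informally, the mechanism is as follows. Place the outliers on the hyperplane $\sum_jx_j=0$, with every cell moderately large. UF detects an excess of about $\varepsilon$ in the tail of each column, but it responds by deleting the *most extreme* finite cells, which are clean. Each regular row thus loses a fraction of about $\varepsilon+\delta$ of its cells, while the outliers remain complete.

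Now flatten $\Sigma$ onto the hyperplane. The outliers are fitted perfectly, which lowers (1) by $\varepsilon$. A regular row involves only a principal submatrix of $\Sigma$, whose smallest eigenvalue is about $\varepsilon+\delta$. The regular rows therefore raise (1) by only $\kappa_p/(\varepsilon+\delta)$. The main work in the proof is to show that no other nearly singular matrix is cheaper (Lemma 4).

**Remark 3.** For any nondecreasing loss with values in $[0,1]$, $\kappa_p$ is at most the maximum of the $\chi_p^2$ density, which is asymptotic to $(4\pi p)^{-1/2}$. The Rocke loss already attains 79% of this bound.

## 4 The Effect of the Bivariate Filter

The bivariate filter gives no protection against these outliers.

**Proposition 2.** *For $\delta=0$, Proposition 1(ii) holds for every filter of UBF type.*

For GRE, it also opens a cheaper route to collapse.

**Proposition 3.** *Let $\delta=0$ and $\varepsilon=p^{-1/2}\log p$, and consider GRE after a filter of UBF type. For all large $p$ there is a $G$, supported on $[-2,2]^p$, for which every solution has $\mathrm{fl}(\Sigma)\le\exp(-p^{1/5})$.*

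At this contamination level UF-GRE still has flatness of order at least $p^{-1/2}$, by Corollary 1.

The difference comes from the vote, which makes the flags in a row dependent. The outliers can arrange a close vote, so that the large cells in most columns are deleted from exactly half of the regular rows and kept in the other half. The distances then form two groups, separated by much more than the width of the Rocke weight function. The outliers decide which side holds the majority.

## 5 Conclusions

A consistent filter can be harmless on clean data and still remove most of the casewise robustness of the estimator that follows it. With UF, the boundary is $\varepsilon(\varepsilon+\delta)=\kappa_p$. Gross cellwise outliers thus reduce casewise resistance even when every one of them is flagged. The Rocke loss improves the casewise threshold from order $p^{-1/2}$ to order $p^{-1/4}$. The bivariate vote takes this improvement away, up to a logarithm.

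The failure is an implosion, so it cannot occur under a lower bound on the eigenvalues such as the one built into the cellwise MCD (Raymaekers and Rousseeuw, 2024a).

Our results have some limitations. They concern population functionals defined by global minimization, and an iterative algorithm may stop at a different local minimum. They assume independent variables and a well-conditioned initial matrix. They are asymptotic in $p$, and we make no claim about the accuracy of the constants in moderate dimension. For GRE we prove collapse to the stated flatness, not exact singularity. For UBF we prove upper bounds only.

## Appendix A. Proofs of Propositions

Limits are taken as $p\to\infty$. Error terms are uniform in $G$, $\Omega$, $\mu$ and $\Sigma$. The letters $c$ and $C$ denote positive constants. Put $\beta=\varepsilon+\delta$ and $\hat s=\inf s(\mu,\Sigma)$.

The function $Q$ is continuous, and nonincreasing in $s$. So if $\hat s>0$,
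$$Q(\mu,\Sigma,\hat s)\ge0\ \text{ for all }(\mu,\Sigma),\quad\text{with equality at solutions.}\tag{3}$$

### A.1 Proof of Proposition 1

Put $m=p$ for GSE and $m=\sqrt p$ for GRE, so that $\kappa_p\asymp1/m$. The assumptions give
$$\beta\log p\to0,\qquad 1/\beta=O(\sqrt m)=O(\sqrt p),\qquad\varepsilon=(r+o(1))\kappa_p/\beta .$$
The proof uses five lemmas.

**Lemma 1.** *UF flags the cells of a regular row independently, with probabilities $\pi_j\le(1+o(1))\beta$. Given $u$, the surviving cells are independent standard normal variables, truncated to intervals of normal mass $1-O(\beta)$.*

*Proof.* Column $j$ has law $(1-\beta_0)\Phi+\beta_0G_j$ for some $G_j$, where $\beta_0=\beta-\varepsilon\delta$. Hence $T_j=O(\beta)$ and $S_j=1+O(\beta)$.

Let $\theta=G_j(|Z_j|>\eta)$. Since $H(|Z_j|\le q)\ge1/2$, we have $(1-\beta_0)\{2\Phi(qS_j)-1\}+\beta_0(1-\theta)\ge1/2$. Therefore
$$1-S_j\le\frac{\beta_0(1/2-\theta)^+}{2q\varphi(q)}+O(\beta^2).$$
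Uniformly in $t\ge\eta$,
$$P(|N-T_j|>tS_j)\le2\bar\Phi(t)+2t\varphi(t)(1-S_j)^++O(\beta^2).$$
As $t\varphi(t)\le\eta\varphi(\eta)<q\varphi(q)$, it follows that
$$d_j\le\beta_0\{\theta+(1/2-\theta)^+\}+O(\beta^2)\le\beta+O(\beta^2).$$
Letting $t\to\infty$ in the definition of $d_j$ shows that all infinite cells are flagged. The cutoffs are nonrandom and $\pi_j\le d_j/(1-\varepsilon)$, so the lemma follows. ∎

Standardize each column by the mean and standard deviation of its truncated normal law, and transform $\mu,\Sigma,\Omega$ accordingly. This leaves $Q$ unchanged and changes eigenvalues by factors $1+o(1)$. We use these coordinates for the rest of Section A.1, and write $\xi$ for the surviving part of a regular row.

**Lemma 2.** *After multiplying $\Omega$ by a scalar, $\omega=1+o(1)$, and with probability $1-O(p^{-2})$ a regular row satisfies*
$$|M|=\sum_j\pi_j+o(\beta p),\qquad\omega_u=1+o(p^{-1/2}).$$

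We call such patterns *typical*. Multiplying $\Omega$ by a scalar does not change the solutions.

*Proof.* Scale $\Omega$ to have eigenvalues in $[1,C]$. Adding one index to $u$ changes $\log|\Omega_u|$ by the logarithm of a conditional variance, hence by at most $\log C$. So the Doob martingales of $\log|\Omega_u|$ and of $k$ have increments bounded by a constant $b$, and predictable variation at most $V=O(\beta p)$.

Freedman's (1975) inequality bounds the probability of a deviation $t$ by $2\exp\{-t^2/(2V+2bt)\}$. Both variables are thus within $O(\sqrt{\beta p\log p})$ of their means with probability $1-O(p^{-2})$. This deviation is both $o(\sqrt p)$ and $o(\beta p)$. Also $\log|\Omega|-\log|\Omega_u|=O(|M|)$. Take ratios and rescale. ∎

For a pattern $u$, define
$$\sigma_u=|\Sigma_u|^{1/k},\qquad A=\sigma_u\Sigma_u^{-1},\qquad\ell_u=\operatorname{tr}A-k+\mu_u^tA\mu_u .$$
If $a_i$ are the eigenvalues of $A$, then $\prod_ia_i=1$, and so
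$$\ell_u=\sum_i(a_i-1-\log a_i)+\mu_u^tA\mu_u .\tag{4}$$
Let $\psi(t)=\rho\{t/(sc_k\omega_u)\}$. The excess loss of the pattern is
$$e_u=E\{\psi(D_u^*)-\psi(\|\xi\|^2)\mid u\}.$$

**Lemma 3.** *(a) $\hat s=1+o(m/p)$.*

*(b) If $s=1+o(m/p)$ and $u$ is typical, then*
$$|e_u-\kappa_p\ell_u|\le o(\kappa_p)(1+\ell_u)+C(1+\ell_u)^2/m^2 .$$

*(c) Under the same conditions, $e_u\ge\kappa_p\min(\ell_u,L/\beta)-o(\kappa_p/\beta)$ for each fixed $L$.*

*Proof.* We first compare $\xi$ with $g\sim N_k(0,I)$. Couple them coordinatewise, redrawing $g_j$ only when it falls outside the truncation interval. Then $\max_jE(\xi_j-g_j)^4\to0$.

Expand a quadratic polynomial $f$ in the terms $x_i$, $x_i^2-1$ and $x_ix_j$. In $f(\xi)-f(g)$, terms with different index sets are orthogonal. Hence
$$E\{f(\xi)-f(g)\}^2\le o(1)\operatorname{Var}f(g).\tag{5}$$
The inequality of Carbery and Wright (2001) states that $P\{|f(g)|\le t\,(Ef(g)^2)^{1/2}\}\le C\sqrt t$ for nonzero quadratic $f$. With (5), it shows that the distribution functions of $f(\xi)$ and $f(g)$ differ uniformly by $o(1)$. Thus
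$$E\psi(f(\xi))=E\psi(f(g))+o(1)\tag{6}$$
uniformly over nonnegative quadratic $f$.

We also use two standard monotonicity facts.

- By Anderson's (1955) inequality, the normal mass of an ellipsoid does not decrease as its center moves along a line segment to zero.
- The function $y\mapsto P(\sum e^{y_i}g_i^2\le t)$ is permutation invariant. It is log-concave by Prékopa's (1973) theorem on marginals, because $\log g_i^2$ has a log-concave density. On the hyperplane $\sum y_i=0$ it is therefore nonincreasing along rays from zero.

Consequently, the Gaussian expected loss does not increase along the path that first shrinks $\mu_u$ to zero and then moves $A^t$ from $t=1$ to $t=0$.

(a) Let $k\sim p$. For GSE, $c_k\sim k/(1-2^{-1/3})$. For GRE, $\gamma\sim z\sqrt{2/p}$, and $c_k=k+o(\sqrt p)$ by the central limit theorem and the symmetry of $\rho$.

By (6) and the monotonicity, $Q(\mu,\Sigma,s)\ge Q(0,I,s)-o(1)$. Fix $\zeta\in(0,1)$. By Lemma 2, $Q(0,I,s)$ has a positive limit at $s=1-\zeta m/p$ and a negative limit at $s=1+\zeta m/p$. This proves (a).

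(b) Both losses give $|\psi'|\le C/m$, and $\psi'$ has Lipschitz constant $C/m^2$. Put
$$\Delta(x)=(x-\mu_u)^tA(x-\mu_u)-\|x\|^2 .$$
Then $E\Delta(g)=\ell_u$ and $\operatorname{Var}\Delta(g)=2\sum(a_i-1)^2+4\|A\mu_u\|^2$. With $h=a-1-\log a$ we have $(a-1)^2\le C(h+h^2)$ and $a\le C(1+h)$. So (4) and (5) bound $E\Delta(g)^2$ and $E\Delta(\xi)^2$ by $C(1+\ell_u)^2$. Taylor's formula gives
$$e_u=E\{\psi'(\|\xi\|^2)\Delta(\xi)\}+O\{(1+\ell_u)^2/m^2\}.$$
By (5) and Cauchy–Schwarz, replacing $\xi$ by $g$ in the first term costs $o\{(1+\ell_u)/m\}$. By rotation invariance the result is
$$(\operatorname{tr}A-k)\,E\{\psi'(\chi_k^2)\chi_k^2/k\}+\mu_u^tA\mu_u\,E\psi'(\chi_k^2).$$
Both expectations are $(1+o(1))\kappa_p$, by the limits that give (2). This proves (b), and also its version with $g$ in place of $\xi$.

(c) Fix a small $\zeta>0$. For $\ell_u\le L/\beta$, use (b) and $1/\beta=o(m)$. For $L/\beta<\ell_u\le\zeta m$, (b) gives $e_u\ge(1-C\zeta-o(1))\kappa_pL/\beta$.

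For $\ell_u>\zeta m$, follow the path above until $\ell_u=\zeta m$. The Gaussian excess loss is then at least $c\zeta$ by (b). Hence $e_u\ge c\zeta-o(1)$ by (6), while $\kappa_p/\beta\to0$. Finally let $\zeta\downarrow0$. ∎

The next lemma gives the cost of a degenerate fit. Define
$$P_L(\mu,\Sigma)=\beta\,E\{\min(\ell_u,L/\beta);\ u\text{ typical}\}.$$
Call a typical pattern *cheap* if $\ell_u\le L/\beta$.

**Lemma 4.** *Let $\lambda_{\rm med}(\Sigma)=1$ and $\tau=\beta^{1/4}$.*

*(a) If $u$ is cheap, then $|\sigma_u-1|\le2\tau$, and all but $O(\beta p)$ eigenvalues of $\Sigma$ lie in $[1/2,2]$.*

*(b) If $\lambda_{\max}(\Sigma)>e^{4/\beta}$ or $\|\mu\|>e^{4/\beta}$, then $P_2\ge2-o(1)$.*

*(c) Let $n\in\{1,2\}$, $\zeta>0$ and $L=2+2/\zeta$. If at least $n$ eigenvalues of $\Sigma$ are at most $\beta^2$, then*
$$P_L\ge\frac{1+\log n}{1+\zeta}-o(1).$$

*Proof.* (a) By (4), all but $O(\beta^{-1}\tau^{-2})=o(p)$ eigenvalues of $\Sigma_u$ lie in $\sigma_u[1-\tau,1+\tau]$. By interlacing, so do all but $o(p)$ eigenvalues of $\Sigma$, including the median. This bounds $\sigma_u$. The same argument for $[1/2,2]$ leaves $O(1/\beta+|M|)=O(\beta p)$ exceptions.

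(b) For a fixed unit vector $w$, Markov's inequality gives $\|w_u\|^2\ge1/2$ with probability $1-O(\beta)$. If $\lambda_{\max}>e^{4/\beta}$, let $w$ be the top eigenvector. A cheap pattern would then have some $a_i\le4e^{-4/\beta}$. Otherwise let $w=\mu/\|\mu\|$. A cheap pattern would then have $\mu_u^tA\mu_u\ge e^{4/\beta}/4$. Both conclusions contradict $\ell_u\le2/\beta$.

(c) Large eigenvalues of $\Sigma$ can reduce the cost of a flat direction. We show that they cost at least as much as they save.

Let $h(b)=-b-\log(1-b)$ on $[0,1)$, and $h(b)=0$ for $b<0$. This function is convex and nondecreasing. If $(\lambda_i,w_i)$ are the eigenpairs of $\Sigma$, put
$$b_i=(1-1/\lambda_i-3\tau)^+,\qquad K=\sum_ib_iw_iw_i^t,\qquad\Gamma=\sum_ih(b_i).$$

*Step 1: the large eigenvalues cost $\Gamma$.* Let $u$ be cheap, and let $B$ be $I-A$ padded with zeros to size $p\times p$. For every $x$ we have $x_u^t\Sigma_u^{-1}x_u\le x^t\Sigma^{-1}x$. Hence, if $b_i>0$ and $\|w_{i,M}\|^2\le\tau$,
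$$w_i^tBw_i\ge1-\tau-\sigma_u/\lambda_i\ge b_i .$$
By Jensen's inequality,
$$\sum_{a_i<1}(a_i-1-\log a_i)=\operatorname{tr}h(B)\ge\sum_ih(w_i^tBw_i)\ge\Gamma-\sum_ih(b_i)\,I(\|w_{i,M}\|^2>\tau).\tag{7}$$
The last sum has mean at most $2\beta\Gamma/\tau$, so it is at most $\tau\Gamma$ with probability $1-o(1)$. If $\Gamma>2/\beta$, this gives $P_L\ge2-o(1)$, which suffices. Assume from now on that $\Gamma\le2/\beta$.

*Step 2: $K_M$ is nearly diagonal.* We have $\operatorname{tr}K^2\le2\Gamma\le4/\beta$. The off-diagonal part of $K_M$ thus has expected squared Frobenius norm at most $16\beta$. Its norm is at most $\tau$ with probability $1-o(1)$.

Jensen's inequality also gives $\sum_jh(K_{jj})\le\Gamma$. Hence only $o(1/\beta)$ indices have $K_{jj}>1-\sqrt\tau$, and $M$ avoids them with probability $1-o(1)$.

Put $\Theta=\sum_i\min(1,1/\lambda_i)w_iw_i^t$. Then $\Sigma\preceq\Theta^{-1}$ and $\Theta\succeq(1-3\tau)I-K$. On the two events just described,
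$$\Theta_M\succeq(1-4\sqrt\tau)\operatorname{diag}(1-K_{jj})_{j\in M}.\tag{8}$$

*Step 3: the cost of a flat direction.* Let $v$ be a unit eigenvector of $\Sigma$ with eigenvalue at most $\beta^2$, so that $\Theta v=v$. Let $\Theta_{\cdot M}$ consist of the columns of $\Theta$ in $M$. Put
$$V=v_M^t\Theta_M^{-1}v_M,\qquad y=\Theta_{\cdot M}\Theta_M^{-1}v_M,$$
both zero if $M$ is empty. Then $y_M=v_M$ and $v^ty=y^t\Theta^{-1}y=V$.

So $v-y$ is supported on $u$, with $(v-y)^tv=1-V$ and $(v-y)^t\Sigma(v-y)\le\beta^2+V$. Cauchy–Schwarz gives
$$v_u^t\Sigma_u^{-1}v_u\ge\frac{(1-V)^2}{V+\beta^2}\ge\frac1{V+\beta^2}-2 .$$
By (8), $V\le(1+o(1))W_v$, where $W_v=\sum_{j\in M}v_j^2/(1-K_{jj})$.

Take $n$ orthonormal vectors $v$ of this kind. The sum of their values $v_u^tAv_u$ is at most the sum of the $n$ largest $a_i$. On a cheap pattern $a_i\le C/\beta$, so $\log^+a_i=o(1/\beta)$. We use these bounds for the terms of (4) with $a_i>1$, and (7) for those with $a_i<1$. Outside an event of probability $o(1)$, this gives
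$$\min(\ell_u,L/\beta)\ge\Gamma+\sum_v\frac1{W_v+\zeta\beta}-o(1/\beta).\tag{9}$$
The right side is at most $L/\beta$, so (9) also holds for typical patterns that are not cheap.

*Step 4: averaging.* For $t\ge0$ and $0\le b<1$, maximizing over $t$ gives
$$1-e^{-t/(1-b)}-t\le b+(1-b)\log(1-b)=\sum_{i\ge2}\frac{b^i}{i(i-1)}\le h(b).$$
Choose $\beta'=(1+o(1))\beta$ with $\beta'\ge\beta$ and $\beta'\ge-\log(1-\pi_j)$ for all $j$. Then
$$Ee^{-tW_v}=\prod_j\left\{1-\pi_j\left(1-e^{-tv_j^2/(1-K_{jj})}\right)\right\}\ge e^{-\beta'(t+\Gamma)} .$$
Multiplying by $e^{-t\zeta\beta}$ and integrating over $t>0$ yields
$$E\frac1{W_v+\zeta\beta}\ge\frac{e^{-\beta'\Gamma}}{(1+\zeta)\beta'} .$$
Taking expectations in (9), we obtain
$$P_L\ge\frac{\beta'\Gamma+ne^{-\beta'\Gamma}}{1+\zeta}-o(1).$$
Since $x+ne^{-x}\ge1+\log n$, the proof is complete. ∎

**Lemma 5.** *Suppose that $\|Y\|^2\ge bp$ and $EYY^t\preceq CbI$, where $b$ may depend on $p$. If all but $o(p)$ eigenvalues of $\Sigma$ are at most $\Lambda$, then $D(Y)\ge(1-o(1))bp/\Lambda$ with probability $1-o(1)$.*

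*Proof.* Intersect the span of the corresponding eigenvectors with $\mu^\perp$, and let $\Pi_1$ be the projection on this subspace. Then $D(Y)\ge\|\Pi_1Y\|^2/\Lambda$. The subspace has codimension $o(p)$, so $E\|Y-\Pi_1Y\|^2=o(bp)$. Apply Markov's inequality. ∎

*Proof of Proposition 1.* Work at $s=\hat s$, and let $\bar\rho(\mu,\Sigma)$ be the mean loss of the outliers. Let $Q_0$ be the value of (1) when regular rows are given loss $\psi(\|\xi\|^2)$ and outliers are given loss zero. By Lemmas 2 and 3, for each fixed $L$,
$$Q(\mu,\Sigma,\hat s)\ge Q_0+\frac{\kappa_p}{\beta}\{P_L(\mu,\Sigma)+r\bar\rho(\mu,\Sigma)-o(1)\}.\tag{10}$$

**Part (i).** By (3), $0\le Q(0,I,\hat s)\le Q_0+\varepsilon$. Consider the compact set
$$\mathcal K=\{(\mu,\Sigma):\ \lambda_{\rm med}=1,\ \lambda_{\min}\ge\beta^2,\ \lambda_{\max}\le e^{4/\beta},\ \|\mu\|\le e^{4/\beta}\}.$$
Choose $\zeta$ with $1/(1+\zeta)>r$. Lemma 4 and (10) give $Q(\mu,\Sigma,\hat s)\ge c\varepsilon$ for every pair outside $\mathcal K$ with $\lambda_{\rm med}=1$.

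For fixed $p$, $Q$ is uniformly Lipschitz in $\log s$. So the scales of these pairs are bounded away from $\hat s$. The scale is lower semicontinuous, so it attains its minimum, and does so only on $\mathcal K$.

On $\mathcal K$, with probability at least 0.9, the distance $D_u$ of a regular row lies between two positive numbers that do not depend on $G$. The size constraint therefore multiplies $\Sigma$ by a factor bounded away from zero and infinity, uniformly in $G$. Returning to the original coordinates proves (i).

**Part (ii).** *The outliers.* Let $v=p^{-1/2}(1,\dots,1)^t$, $\Pi=I-vv^t$ and $a=\{\log(1/\beta)\}^{1/4}$. Put
$$Y=a\,\Pi U+W .$$
Here $U$ is uniform on the sign vectors with $|\sum_jU_j|\le1$, and $W$ is independent and uniform on the unit ball of $v^\perp$.

The law of $Y$ is symmetric and exchangeable, with $v^tY=0$, $a/2\le|Y_j|\le2a$ and $EYY^t\preceq Ca^2I$. Because of $W$, the variable $w^tY$ has density at most $C\sqrt p/\|\Pi w\|$ whenever $\Pi w\ne0$.

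Taking $t=a/4$ in the definition of $d_j$ gives $d_j\ge(1-o(1))\beta$, since $S_j=1+O(\beta)$ and $a\to\infty$. Also $\bar\Phi(2a)/\beta\to\infty$, so the cutoff exceeds $2a$. Thus no cell of $Y$ is flagged, and $\pi_j\sim\beta$. By symmetry, our standardization only multiplies all columns by one common factor $1+o(1)$.

*A flat competitor.* Take $\mu=0$ and $\Sigma_t=\Pi+tvv^t$, and let $t\downarrow0$. For the outliers, $D^*=t^{1/p}\|Y\|^2\to0$.

For a typical pattern, the limiting submatrix has one eigenvalue $|M|/p\sim\beta$, and all its other eigenvalues equal one. Hence $\ell_u\le(1+o(1))/\beta$. Lemma 3(b) and (3) now give $Q_0\ge-(1+o(1))\kappa_p/\beta$. By (10), every solution satisfies
$$P_L+r\bar\rho\le1+o(1)\quad\text{for each fixed }L.\tag{11}$$

*Collapse.* Normalize a solution by $\lambda_{\rm med}=1$, and let $\lambda=\lambda_{\min}$. By (11) and Lemma 4:

- at most one eigenvalue is at most $\beta^2$;
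- $\lambda_{\max}$ and $\|\mu\|$ are at most $e^{4/\beta}$;
- all but $O(\beta p)$ eigenvalues lie in $[1/2,2]$.

It follows that $|\Sigma|^{1/p}\ge\lambda^{1/p}/3$. Lemma 5 gives
$$D^*(Y)\ge ca^2p\,\lambda^{1/p}\quad\text{with probability }1-o(1).\tag{12}$$
On the other hand, $\bar\rho\le1/r+o(1)$ by (11). So a fraction at least $c$ of the outliers has loss below one, and these have $D^*\le Cp$. Hence $\lambda^{1/p}\le C/a^2\to0$. This proves the claim for GRE.

*Nonexistence for GSE.* We improve on the supposed solution. Since $\lambda^{1/p}\to0$, every factor $e^{O(p)}$ is $\lambda^{-o(1)}$. Let $w$ be a unit eigenvector for $\lambda$. Any complete row $x$ with loss below one satisfies
$$|w^t(x-\mu)|\le(Cp\lambda/|\Sigma|^{1/p})^{1/2}\le\lambda^{1/2-o(1)} .\tag{13}$$
This holds for a fraction $c$ of the outliers, so the density bound gives $\|\Pi w\|\le\lambda^{1/2-o(1)}$. After a choice of sign, $\|v-w\|\le\lambda^{1/2-o(1)}$. Therefore $\|\Sigma v\|\le\lambda^{0.4}$. Applying (13) to one such outlier also gives $|v^t\mu|\le\lambda^{0.4}$.

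Move to $\mu'=\Pi\mu$ and $\Sigma'=\Pi\Sigma\Pi+tvv^t$, with $0<t\le\lambda$. The parameters change by $O(\lambda^{0.4})$. There are three kinds of rows.

- *Incomplete regular rows.* A unit vector $x$ supported on a proper subset $u$ has $(x^tv)^2\le1-1/p$. Hence $x^t\Sigma x\ge\beta^2\{1-(x^tw)^2\}\ge\beta^2/(2p)$. Along the move, $D_u^*$ is thus Lipschitz in the parameters with constant $e^{O(p)}(1+\|\xi\|^2)$. These rows raise $Q$ by $O(p\lambda^{1/3})$.
- *Complete regular rows.* Their loss can rise only if (13) holds. This event has normal probability at most $\lambda^{1/3}$.
- *Outliers.* Their mean loss was at least $c\lambda^{1/p}$, by (12) and $\rho(x)\ge\min(x,1)$. It tends to zero as $t\downarrow0$.

Since $p\lambda^{1/3}=o(\varepsilon\lambda^{1/p})$, we get $Q(\mu',\Sigma',\hat s)<0$ for small $t$. This contradicts (3), so no solution exists. By lower semicontinuity, no minimizing sequence has a convergent subsequence. ∎

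### A.2 Proof of Proposition 2

Call a regular row *tame* if fewer than $p/100$ of its cells have $|x_j|\ge3$. A regular row is tame with probability at least $1-e^{-cp}$.

**Lemma 6.** *Let $\delta=0$ and $\varepsilon\to0$, and suppose that all $T_j=0$.*

*(a) A pair is flagged only if $x_j^2+x_l^2\ge2\log(1/\varepsilon)-C$.*

*(b) In a tame row, cell $j$ is voted out only if $x_j^2\ge2\log(1/\varepsilon)-C$. This inequality has probability $O\{\varepsilon/\sqrt{\log(1/\varepsilon)}\}$.*

*(c) In a tame row, the vote adds no flags in columns with $\pi_j\ge c\varepsilon$, and every filter of UBF type agrees with UBF.*

*Proof.* The pairwise matrix is $I+O(\varepsilon)$. By the proof of Lemma 1, $H_{jl}$ is within $O(\varepsilon)$ of $N_2(0,I)$ in total variation. So $d_{jl}=O(\varepsilon)$, and the region beyond the pairwise cutoff has normal mass $O(\varepsilon)$. This gives (a).

In a tame row UF flags fewer than $p/100$ cells, so a cell needs at least $0.09p$ flagged pairs to be voted out. One of its partners then has $x_l^2<9$. With the normal tail bound, this gives (b).

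If $\pi_j\ge c\varepsilon$, the tail in (b) lies inside the tail already removed by UF. Finally, every cell that UBF flags in a tame row has $|Z_j|>c_0$ for large $p$. This gives (c). ∎

*Proof of Proposition 2.* Use the outliers of Proposition 1(ii). Since $a^2=o\{\log(1/\varepsilon)\}$, none of their pairs is flagged. On tame rows the filter agrees with UF. Hence $Q$ changes uniformly by $O(e^{-cp})$, and Lemma 3(a), (10), (11) and (12) remain valid. The nonexistence argument does not depend on how the patterns of the regular rows are chosen, so it also applies. ∎

### A.3 Proof of Proposition 3

We work in the original coordinates. Note that $\sqrt p=o(\varepsilon p)$.

*Step 1: the outliers.* Split the columns into sets $\mathcal A$ and $\mathcal B$, with $|\mathcal A|$ even and
$$|\mathcal B|=0.1p+0.018\,\varepsilon p+O(1).$$
Let $Y_{\mathcal A}$ be uniform on the sign vectors with sum zero. Independently, let the cells in $\mathcal B$ be independent and symmetric, with modulus 2 with probability $\theta$ and modulus 1.9 otherwise. We choose $\theta\in[0.4,0.6]$ in Step 3.

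Then $\|Y\|^2\ge1.26p$ and $EYY^t\preceq4I$. Also $v^tY=0$, where $v$ is the normalized indicator vector of $\mathcal A$.

*Step 2: the cutoffs.* All medians are zero. All MADs equal the solution $S$ of $(1-\varepsilon)\{2\Phi(qS)-1\}=1/2$. Thus
$$S^2=1+b_0\varepsilon+O(\varepsilon^2),\qquad b_0=1/\{2q\varphi(q)\}\approx2.333 .$$

In $\mathcal A$ we have $d_j=0$, because $S>1$ and $|Y_j|=1$. In $\mathcal B$, the excess at $t=x/S$ is negative for $x\ge2$. For $\eta S\le x<2$ it equals
$$\varepsilon\{\theta-2\bar\Phi(x)-b_0x\varphi(x)\}+O(\varepsilon^2).$$
The common value of $d_j$ in $\mathcal B$ is therefore
$$d=(\theta-\theta_0)\varepsilon+O(\varepsilon^2),\qquad\theta_0=2\bar\Phi(2)+2b_0\varphi(2)\in(0.297,0.298).$$
It is continuous in $\theta$. Only regular cells are flagged, each with probability $\pi_{\mathcal B}=d/(1-\varepsilon)$. By Lemma 6(a), the outliers remain complete after the vote.

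For two columns in $\mathcal A$ we have $P(Y_j\pm Y_l=0)=1/2+O(1/p)$. So the pairwise matrix is $S^2I+O(\varepsilon/p)\succeq I$. Outliers have distance at most $2<\chi_2^2(0.85)$, and regular pairs have distance at most $x_j^2+x_l^2$. Hence no such pair is flagged.

For $j\in\mathcal A$ and $l\in\mathcal B$, the pairwise matrix is $S^2I$ by symmetry. Outliers have $Y_j^2+Y_l^2>4.6$. Taking $t=4.6/S^2$ gives
$$d_{jl}\ge(1-e^{-2.3})(\varepsilon-d)-2.3e^{-2.3}b_0\varepsilon-O(\varepsilon^2)\ge0.08\,\varepsilon .$$
So a surviving pair of this kind is flagged exactly when $x_j^2+x_l^2>t_0$, for a common cutoff $t_0$. The last display and Lemma 6(a) show that $e^{-t_0/2}\asymp\varepsilon$. Put
$$\nu=P(\chi_1^2>t_0)\asymp\varepsilon/\sqrt{\log p},\qquad J=\nu pt_0/2\asymp\sqrt p\,(\log p)^{3/2}.$$
Each of $\varepsilon p$, $\sqrt{p\log p}$ and $(\log p)/\nu$ is $o(J)$.

*Step 3: a tied vote.* Let $N_{\mathcal B}\sim\mathrm{Bin}(|\mathcal B|,\pi_{\mathcal B})$ count the UF flags in a regular row. Call the row *open* if
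$$|\mathcal B|-N_{\mathcal B}>c^*(p-1-N_{\mathcal B}),$$
and *closed* otherwise. In a closed row, no cell of $\mathcal A$ is voted out. In an open row, every cell of $\mathcal A$ with $x_j^2>t_0$ is voted out.

We have $c^*(n+1)-c^*(n)\in\{0,1\}$ and $c^*(n)=0.1n+O(\sqrt n)$. Hence a row is open exactly when $N_{\mathcal B}\le n_0$, where $n_0=0.02\,\varepsilon p+O(\sqrt p)$ does not depend on $\theta$.

Also $EN_{\mathcal B}\sim0.1(\theta-\theta_0)\varepsilon p$. So $P(\text{open})$ tends to one at $\theta=0.4$ and to zero at $\theta=0.6$. By continuity we can choose $\theta$ with $P(\text{open})=1/2$.

*Step 4: concentration.* Let $W$ be the sum of squares of the cells that survive UF in a regular row, and let $R=EW\le p$. With probability $1-O(p^{-2})$, a regular row is tame and has the following properties. We then call it *good*.

1. $|M|=\pi_{\mathcal B}|\mathcal B|+o(\varepsilon p)\le\varepsilon p$.
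2. $W=R+o(J)$.
3. At least $\nu p/2$ cells of $\mathcal A$ have $x_j^2>t_0$.
4. $(v_u^tx_u)^2\le C\log p$.

The first three follow from Bernstein's inequality and Lemma 6(b). For the fourth, the UBF flags in $\mathcal A$ depend only on the moduli of the cells. We condition on the moduli and apply Hoeffding's inequality to the signs, using $\sum_{\mathcal A}x_j^2\le2|\mathcal A|$, which fails with exponentially small probability. By Lemma 6(c), a good closed row has exactly its UF pattern.

The median of $\chi_k^2$ lies between $(1-\gamma)c_k$ and $(1+\gamma)c_k$, so $c_k=k+O(\sqrt p)$. On good rows, therefore, $c_k/c_p=\bar c+o(\varepsilon)$ for a nonrandom $\bar c\to1$. Writing $\rho_{\rm reg}$ and $\bar\rho$ for the mean losses of regular rows and outliers, we get
$$Q=(1-\varepsilon)\bar c\,(\rho_{\rm reg}-\tfrac12)+\varepsilon(\bar\rho-\tfrac12)+o(\varepsilon).\tag{14}$$

On good rows we also have $\omega_u/\omega=1+O(\varepsilon)$. Put $s_1=(R-J/2)/(p\omega)$. At $s=s_1$, a good row or an outlier has loss zero if $D_u^*\le R-0.6J$, and loss one if $D_u^*\ge R-0.4J$.

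*Step 5: a flat competitor.* Take $\mu=0$ and $\Sigma=I-(1-t)vv^t$, with $t$ small enough that the outliers have loss zero. In a good open row, $\|x_u\|^2\le W-J$ and $\|v_M\|^2\ge\nu/2$. Hence
$$D_u^*\le\|x_u\|^2+\frac{(v_u^tx_u)^2}{\|v_M\|^2}\le R-J+o(J).$$
These rows have loss zero too. By (14), $Q\le-\varepsilon/2+o(\varepsilon)<0$ at $s_1$. Therefore every solution satisfies $Q(\mu,\Sigma,s_1)\le0$.

*Step 6: closed rows cannot be fitted.* Fix a solution and let $E_u=\{x_u:D_u^*<R-0.4J\}$. This ellipsoid has the volume of a ball of squared radius $R-0.4J$. Since that ball has normal mass at most one, the volume is at most $(2\pi)^{k/2}e^{(R-0.4J)/2}$.

Given the UF pattern $u$, the density of $x_u$ on $\{\|x_u\|^2\ge R-0.2J\}$ is at most
$$(1-\pi_{\mathcal B})^{-p}(2\pi)^{-k/2}e^{-(R-0.2J)/2}.$$
So the probability that a row is good, closed and has loss below one is at most $\exp\{O(\varepsilon p)-0.1J\}=o(\varepsilon)$.

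The closed rows thus contribute $1/2-o(\varepsilon)$ to $\rho_{\rm reg}$. From (14) and $Q\le0$ we conclude that $\bar\rho\le1/2+o(1)$, and that the open rows have mean loss $O(\varepsilon)$. In particular:

- at least a third of the outliers have $D^*<p$;
- at least a third of the regular rows are good and have $x_u\in E_u$.

*Step 7: collapse.* There are at most $(p+1)^{\varepsilon p}$ patterns with $|M|\le\varepsilon p$. So one of them has $P(g\in E_u)\ge e^{-C\varepsilon p\log p}$, where $g\sim N_k(0,I)$.

Let $a_i$ be the eigenvalues of the matrix $A$ for this pattern, and let $y=p^{-1/4}$. Anderson's inequality and Chernoff's bound give
$$e^{-C\varepsilon p\log p}\le P\Big(\sum a_ig_i^2\le p\Big)\le e^{yp/2}\prod_i(1+ya_i)^{-1/2}.$$
The convex function $x\mapsto\log(1+ye^x)$ exceeds its tangent at zero by at least $cy$ when $|x|>0.01$. Let $n$ count the indices with $|\log a_i|>0.01$. Since $\sum\log a_i=0$,
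$$k\log(1+y)+cyn\le yp+C\varepsilon p\log p .$$
As $k\ge(1-\varepsilon)p$, this yields $n=O(p^{3/4}\log^2p)$.

Normalize $\Sigma$ by $\lambda_{\rm med}=1$. By interlacing, at most $n'=Cp^{3/4}\log^2p$ of its eigenvalues lie outside $[e^{-0.02},e^{0.02}]$. By Lemma 5, with probability $1-o(1)$,
$$D^*(Y)\ge(1.26-o(1))\,e^{-0.04}\,p\,\lambda_{\min}^{n'/p}\ge1.2\,p\,\lambda_{\min}^{n'/p}.$$
A third of the outliers have $D^*<p$. Therefore $\lambda_{\min}\le1.2^{-p/n'}\le\exp(-p^{1/5})$ for large $p$. ∎
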